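# A Sharp Entropy Production Threshold for Exponential Quantum Speedup of Nonreversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum walks accelerate annealing with reversible Markov chains quadratically. For nonreversible chains that are reversible on $\pi$-average, a recent quantum algorithm can run exponentially faster than the chain mixes. We ask whether it can be exponentially faster than every classical algorithm. The answer changes abruptly when the entropy $\sigma$ produced per step crosses four times the gap $\Delta$ of the flat discriminant. If $\sigma\le(4-\epsilon)\Delta$, a classical algorithm that monitors the heat released along trajectories follows any schedule of $m$ chains on a state space $\mathbb S$ in $\tilde O(m\log|\mathbb S|/\Delta)$ steps, however slowly the chains mix. If $\sigma\le(4+\epsilon)\Delta$ is allowed, there are schedules of sparse chains whose final stationary distribution can be sampled with $\tilde O(m)$ quantum queries but requires $2^{\Omega(m)}$ classical queries. This lower bound is optimal up to the constant in the exponent.

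## Main

### 1. Introduction

Annealing samples a distribution by passing through a sequence of Markov chains whose stationary distributions overlap. When the chains are reversible, quantum walks replace the inverse spectral gap by its square root [2–4]. In this setting the gap also controls the classical mixing time, which limits the gain.

Claudon, Piquemal and Monmarché [1] showed how to go beyond reversibility using only the forward kernel. Under a condition that they call reversibility on $\pi$-average, they approximately reflect through the stationary state at a cost set by the gap of a symmetric matrix, the flat discriminant. Drif [5] assembled these reflections into an annealing algorithm. This gap does not control the mixing time, and the reflection can be exponentially cheaper than mixing [1]. However, a classical algorithm need not simply run the chain. The following question therefore remains.

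*When does irreversibility give quantum annealing an exponential advantage over all classical algorithms?*

We answer it by:

- constructing an efficient classical sampler whenever the entropy production is below four times the gap, and
- proving an exponential classical query lower bound as soon as the constant four is increased.

Earlier results of this kind concern stoquastic Hamiltonians. Frustration-free adiabatic paths, which correspond to reversible chains, can be simulated classically [6]. General paths cannot, relative to an oracle [7, 8], and related separations hold for guided ground states and for proof verification [9, 10]. These separations concern Perron vectors of adjacency matrices. They do not supply Markov chains whose stationary distributions are close to those vectors, nor a threshold between the easy and hard regimes. Our lower bound borrows their nested trees, and the random labelling method of [11]. Our classical algorithm is related to the check on products of transition ratios in [6] and to the cloning of successful walkers in [12].

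### 2. Technical background

*a. Flat discriminants.* All kernels are irreducible and lazy, meaning $P(x,x)\ge1/2$, on a finite set $\mathbb S$. We write $n=\ln|\mathbb S|$, and $|\xi\rangle=\sum_x\sqrt{\xi(x)}|x\rangle$ for a distribution $\xi$. If $P$ has stationary distribution $\pi$, set
$$D(x,y)=\sqrt{P(x,y)P(y,x)},\qquad \eta(P)=1-\langle\pi|D|\pi\rangle .$$
The flat discriminant $D$ has eigenvalues $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$. The gap of the geometric reversibilization $Q$ of [1] is $\gamma(Q)=1-\lambda_2/\lambda_1$, so $\gamma(Q)\le1-\lambda_2\le\gamma(Q)+\eta$. Reversibility on $\pi$-average, $\eta\ll\gamma(Q)$, is therefore the condition $\eta\ll1-\lambda_2$.

*b. Heat and entropy production.* The heat released along a trajectory and the stationary entropy production are [13]
$$W_T=\sum_{t=0}^{T-1}\ln\frac{P(X_t,X_{t+1})}{P(X_{t+1},X_t)},\qquad \sigma(P)=\sum_{x,y}J(x,y)\ln\frac{J(x,y)}{J(y,x)},$$
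where $J(x,y)=\pi(x)P(x,y)$. Stationarity gives $\mathbb E_\pi W_T=\sigma T$, and $\sigma=0$ exactly when $P$ is reversible. Computing $W_T$ requires no knowledge of $\pi$.

*c. Schedules and oracles.*

**Definition 1.** Let $0<\Delta\le1$ and $0<\theta\le10^{-3}$. An *$(m,\Delta,\theta)$-schedule* consists of a distribution $\pi_0$ and kernels $P_1,\dots,P_m$, with stationary distributions $\pi_s$ and flat discriminants $D_s$, such that for $1\le s\le m$,
$$\lambda_2(D_s)\le1-\Delta,\qquad \eta(P_s)\le\theta\Delta,\tag{1}$$
and $\langle\pi_{s-1}|\pi_s\rangle\ge1/2$.

The task is to sample $\pi_m$, with error measured in total variation. A classical query draws from $P_s(x,\cdot)$ or $\pi_0$, or evaluates $P_s(x,y)$ or $\pi_0(x)$. A quantum query applies a controlled unitary preparing $|x\rangle|P_s(x,\cdot)\rangle$ or $|\pi_0\rangle$, or its inverse.

The lower bound allows the stronger *row query*, which returns the entire sparse row $P_s(x,\cdot)$. Two coherent row queries implement one quantum query, so the separation holds with the same oracle on both sides. Implicit constants may depend on $\theta$ and $\epsilon$.

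*d. Quantum annealing.* The quantum upper bound follows from earlier work.

**Proposition 1** ([1, 5]). *For any $(m,\Delta,\theta)$-schedule, $\pi_m$ can be sampled with error $2\sqrt\theta$ using $O(m\Delta^{-1/2}\log^2(2m))$ quantum queries.*

### 3. The threshold

**Theorem 1.** *Fix $0<\epsilon\le1$ and $0<\theta\le(\epsilon/256)^4$.*

*(i) For every $(m,\Delta,\theta)$-schedule with $\sigma(P_s)\le(4-\epsilon)\Delta$ for all $s$, an explicit classical algorithm samples $\pi_m$ with error $\sqrt\theta$ using*
$$O\!\left(\frac{m\log(2m)}{\Delta}\Big(n+\log\frac2\Delta\Big)\right)$$
*queries and arithmetic operations.*

*(ii) There are constants $\Delta,\kappa>0$ and, for each large even $m$, a family of $(m,\Delta,\theta)$-schedules with $\sigma(P_s)\le(4+\epsilon)\Delta$ for all $s$, with the following property. Any classical algorithm making at most $2^{\kappa m}$ row queries has error at least $1-2\theta$ on some member of the family.*

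*In this family $n=O(m^3\log m)$, each row has a description of $m^{O(1)}$ bits, $\pi_0$ is uniform on a known interval, and consecutive overlaps are at least $1-\theta$.*

By Proposition 1, the schedules in (ii) take only $O(m\log^2m)$ quantum queries. The theorem holds for arbitrarily small fixed $\theta$, so the transition occurs inside the regime of reversibility on $\pi$-average.

### 4. Below the threshold: traps release heat

Under (1), a chain can still mix slowly because of traps: sets of small stationary mass that take a long time to leave. Each change of kernel may strand a fraction of the walkers in a trap, and these losses compound. The next result shows that a trapped walker must release heat.

**Proposition 2.** *Let $P$ satisfy (1) and let $\pi(B)\le\sqrt\theta$. For all $x\in\mathbb S$, $T\ge1$ and $0<r<1$,*
$$\mathbb E_x\!\left[e^{-rW_T}\,\mathbf 1\{X_0,\dots,X_T\in B\}\right]\le e(T+1)\,e^{\,rn-4r(1-r)(1-2\sqrt\theta)\Delta T}.$$

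For small $r$ and $T\gg n/\Delta$, this says that trapped trajectories release heat at a rate of almost $4\Delta$ or more. The factor $4r(1-r)$ is the parabola familiar from bounds on current fluctuations [14]. Stationary trajectories release heat at rate $\sigma$. When $\sigma<4\Delta$, we can therefore discard trapped walkers and restart from a walker that has passed the test.

This regime includes local dynamics whose moves can all be undone with appreciable probability.

**Corollary 1.** *Suppose that in an $(m,\Delta,\theta)$-schedule, $P_s(x,y)>0$ implies $P_s(y,x)\ge p_*$. If $\theta\le\min\{256^{-4},\,3/(4+\ln(1/p_*))\}$, then Theorem 1(i) applies with $\epsilon=1$.*

### 5. Above the threshold: traps can be hidden

The hard schedules contain traps that release heat at nearly the minimal rate $4\Delta$. A weak drift carries the walker into larger and larger regions, and rare resets bring it back.

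The stationary region has no such drift, but it undergoes the same resets and releases the same heat. Because resets are rare, their contribution to $\eta$ is small. A maze prevents a classical algorithm from following the drift far enough to notice it. The flat discriminant, however, separates the two regions by a constant gap.

Many stages are needed for this to give an exponential advantage.

**Proposition 3.** *For any $(m,\Delta,\theta)$-schedule, whatever its entropy production, $\pi_m$ can be sampled with error $2\sqrt\theta$ using $2^{O(m)}/\Delta$ classical queries.*

Thus the exponent in Theorem 1(ii) has the optimal order. For a single chain with an overlapping initial distribution, the classical cost $O(1/\Delta)$ is only the square of the quantum bound, even if the mixing time is exponentially larger.

### 6. Discussion

*a. Summary.* The algorithm of [1] does provide an exponential advantage over all classical algorithms when it is used for annealing. The advantage requires both a long schedule and dissipation. Among chains that are reversible on $\pi$-average, the critical dissipation is four nats per relaxation time $1/\Delta$.

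*b. Research directions.* The lower bound is an oracle result, and its chains are designed for the purpose. Whether a natural driven system has undetectable traps is open. The hard gap $\Delta$ depends on $\epsilon$, so four is the best constant valid uniformly in $\Delta$. We have not determined the threshold at a prescribed gap, or the complexity at $\sigma=4\Delta$.

## Methods

### a. The quadratic form of the flat discriminant

For $\psi\in\mathbb R^{\mathbb S}$, let
$$\mathcal E(\psi)=\langle\psi|(1-D)|\psi\rangle=\frac12\sum_{x,y}\Big(\sqrt{P(x,y)}\,\psi(x)-\sqrt{P(y,x)}\,\psi(y)\Big)^2.\tag{2}$$
Then $\sqrt{\mathcal E}$ is a seminorm bounded by the Euclidean norm. Assume (1), and let $|\mu\rangle$ be the nonnegative leading eigenvector of $D$. The spectral theorem gives
$$\lambda_1\ge1-\theta\Delta,\qquad \mathcal E(\psi)\ge\Delta\big(\|\psi\|^2-\langle\mu|\psi\rangle^2\big),\qquad\langle\mu|\pi\rangle^2\ge1-\theta.\tag{3}$$
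Hence $d_{TV}(\mu,\pi)$ and $\big\||\mu\rangle\langle\mu|-|\pi\rangle\langle\pi|\big\|$ are at most $\sqrt\theta$. Along a schedule, with $\mu_0=\pi_0$, we obtain $\langle\mu_{s-1}|\mu_s\rangle\ge1/2-2\sqrt{2\theta}\ge2/5$.

**Proof of Proposition 1.** When $\lambda_1\ge1-\Delta/16$ and $\lambda_2\le1-\Delta$, a selective phase on $|\mu\rangle$ with error $\delta$ costs $O(\Delta^{-1/2}\log(1/\delta))$ queries [1; 5, Proposition 2]. Fixed-point amplitude amplification [15] maps $|\mu_{s-1}\rangle$ to $|\mu_s\rangle$ with error $\theta/m$ using $O(\log(m/\theta))$ such phases. Take $\delta=(\theta/m)^2$ and measure the final state. **End of proof.**

### b. Heat released in small sets

**Proof of Proposition 2.** We may assume $x\in B$. Since $\mu(B)\le2\sqrt\theta$, (3) gives $\mathcal E(\psi)\ge(1-2\sqrt\theta)\Delta\|\psi\|^2$ for $\psi$ supported in $B$.

We use the inequality between Heinz and Heron means [16]: for $a,b\ge0$,
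$$\tfrac12\big(a^{1-r}b^r+a^rb^{1-r}\big)\le\tfrac12(a+b)-2r(1-r)\big(\sqrt a-\sqrt b\big)^2 .$$
It follows from $\cosh((1-2r)t)-1\le(1-2r)^2(\cosh t-1)$.

Define $M(y,z)=P(y,z)^{1-r}P(z,y)^r$ on $B\times B$. The expectation to be bounded is $\sum_yM^T(x,y)$. For $\xi\ge0$ supported in $B$, apply the inequality with $a=\xi(y)P(y,z)$ and $b=\xi(z)P(z,y)$, and sum over $y,z\in\mathbb S$:
$$\sum_{y,z\in B}\xi(y)^{1-r}M(y,z)\xi(z)^r\le\|\xi\|_1-4r(1-r)\mathcal E(\sqrt\xi)\le\lambda\|\xi\|_1,\tag{4}$$
where $\lambda=\exp(-4r(1-r)(1-2\sqrt\theta)\Delta)$.

Put $\zeta=T/((T+1)\lambda)$, $g=\sum_{t=0}^T\zeta^tM^t(x,\cdot)$ and $\xi=g^{1/(1-r)}$. Entrywise, $g\le\delta_x+\zeta gM$. Multiplying by $\xi^r$, summing and using (4), we get
$$\|\xi\|_1\le\|\xi\|_1^r+\frac T{T+1}\|\xi\|_1 .$$
Thus $\|\xi\|_1^{1-r}\le T+1$, and Hölder's inequality gives $\|g\|_1\le|\mathbb S|^r(T+1)$. Finally, $\sum_yM^T(x,y)\le\zeta^{-T}\|g\|_1\le e\lambda^T\|g\|_1$. **End of proof.**

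### c. The classical sampler

Let $P$ satisfy (1) and $\sigma\le(4-\epsilon)\Delta$. Set $\beta=\epsilon/128$, so that $\sqrt\theta\le\beta^2/4$. Choose an integer $T=O((n+\log(2/\Delta))/\Delta)$ such that
$$T\ge\frac1{\theta\Delta},\qquad\frac{\epsilon\Delta T}4\ge n+1,\qquad e(T+1)\exp\Big[\frac\epsilon{32}\Big(n-\frac{\epsilon\Delta T}4\Big)\Big]\le\beta .$$
With $\alpha=1/T$, let $G=\alpha\sum_{t\ge0}(1-\alpha)^tP^t$. One step of $G$ costs $O(T)$ queries on average.

**Lemma 1.** *For $f:\mathbb S\to[0,1]$, $\operatorname{Var}_\pi(Gf)\le9\theta$.*

**Proof.** The function $g=Gf$ satisfies $g=\alpha f+(1-\alpha)Pg$. Therefore
$$\frac12\sum_{x,y}J(x,y)(g(x)-g(y))^2=\pi\big(g\,(1-P)g\big)=\frac\alpha{1-\alpha}\pi\big(g(f-g)\big)\le\alpha .$$
For $\psi=\sqrt\pi\,g$, the expression squared in (2) equals
$$\sqrt{J(x,y)}\,(g(x)-g(y))+\big(\sqrt{J(x,y)}-\sqrt{J(y,x)}\big)g(y).$$
Hence $\sqrt{\mathcal E(\psi)}\le\sqrt\alpha+\sqrt\eta\le2\sqrt{\theta\Delta}$. By (3), the component of $\psi$ orthogonal to $|\mu\rangle$ has norm at most $2\sqrt\theta$. The component orthogonal to $|\pi\rangle$ then has norm at most $3\sqrt\theta$, and its squared norm is the variance. **End of proof.**

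Call a trajectory *cool* if $W_T\le(4-\epsilon/2)\Delta T$. Define
$$\chi(x)=\mathbb P_x(\text{cool}),\qquad h=G\chi,\qquad\mathcal C=\{x:h(x)\ge2\beta\}.$$

**Lemma 2.** *(a) $\pi(h<4\beta)\le9\theta/(16\beta^2)$.*

*(b) If $f:\mathbb S\to[0,1]$ and $\pi(f)\ge1/2$, then $G^2f\ge\beta/16$ on $\mathcal C$.*

**Proof.** (a) Reversing paths shows that $\mathbb E_xe^{-W_T}\le\sum_yP^T(y,x)\le e^n$. By Jensen's inequality, the negative part of $W_T$ has mean at most $\ln(1+e^n)\le n+1$. Its positive part thus has stationary mean at most $(4-3\epsilon/4)\Delta T$. Markov's inequality gives $\pi(h)=\pi(\chi)\ge\epsilon/16=8\beta$. Conclude with Lemma 1 and Chebyshev's inequality.

(b) Let $g=Gf$ and $B=\{g<1/4\}$. Lemma 1 gives $\pi(B)\le144\theta\le\sqrt\theta$. Apply Proposition 2 with $r=\epsilon/32$, for which $4(1-r)(1-2\sqrt\theta)\ge4-\epsilon/4$. By Markov's inequality and the choice of $T$, a trajectory is cool and contained in $B$ with probability at most $\beta$. A trajectory from $x$ therefore visits $B^c$ by time $T$ with probability at least $\chi(x)-\beta$.

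The process $(1-\alpha)^tg(X_t)$ is a nonnegative supermartingale, and $(1-\alpha)^T\ge1/4$. Stopping at the first visit to $B^c$, or at $T$, gives $g\ge(\chi-\beta)/16$. Applying $G$ yields $G^2f\ge(h-\beta)/16$. **End of proof.**

The *heat test* at $x$ repeats the following experiment $O(\log(2m))$ times: take one step of $G$ from $x$, run $T$ steps of $P$, and record whether this trajectory is cool. The test accepts if the observed frequency is at least $3\beta$.

Let $a(x)$ be its acceptance probability, and set $\delta=\theta^2/m$. By Hoeffding's inequality, we may ensure that $a\ge1-\delta$ where $h\ge4\beta$, and $a\le\delta$ outside $\mathcal C$. Lemma 2(a) then gives
$$\pi(a)\ge1-\theta/\beta^2\ge1-\sqrt\theta/4.\tag{5}$$

Set $\ell=\lceil\theta^{-2}\rceil$. Given a sampler for a distribution $\nu$, the procedure $\mathrm{Filter}(\nu,P)$ repeats the following round until it accepts.

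1. Draw a state from $\nu$, and draw $j$ uniformly from $\{1,\dots,\ell\}$.
2. Take $2j$ steps of $G$.
3. Return the resulting state if it passes the heat test.

**Lemma 3.** *Suppose that $\nu$ is a point mass in $\mathcal C$, or that $d_{TV}(\nu,\pi)\le9/10$. Then each round accepts with probability at least $\beta/16$. The output law is within $\sqrt\theta/2$ of $\pi$, and the output lies outside $\mathcal C$ with probability at most $\sqrt\theta/(4m)$.*

**Proof.** The tested state has law $\xi=\ell^{-1}\sum_{j=1}^\ell\nu G^{2j}$. In the first case, Lemma 2(b) with $f=\ell^{-1}\sum_{j=0}^{\ell-1}G^{2j}a$ gives $\xi(a)\ge\beta/16$. In the second, $\xi(a)\ge\pi(a)-9/10\ge\beta/16$. The output lies outside $\mathcal C$ with probability at most $16\delta/\beta\le\sqrt\theta/(4m)$.

Let $t$ be a $\pi$-median of $\xi/\pi$, so $t\le2$. Choose $f:\mathbb S\to[0,1]$ with $\pi(f)=1/2$, equal to $1$ where $\xi>t\pi$ and to $0$ where $\xi<t\pi$. Telescoping and stationarity give
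$$\frac1\ell\ge\xi(f-G^2f)=\sum_x\big(\xi(x)-t\pi(x)\big)\big(f(x)-G^2f(x)\big).$$
Each summand is $|\xi(x)-t\pi(x)|$ times either $G^2(1-f)(x)$ or $G^2f(x)$. All summands are therefore nonnegative, and on $\mathcal C$ the second factor is at least $\beta/16$. Consequently,
$$\|a\xi-t\,a\pi\|_1\le\frac{16}{\beta\ell}+3\delta\le\frac{\sqrt\theta}4\,\xi(a).$$
It follows that $t>0$ and that the output law $a\xi/\xi(a)$ is within $\sqrt\theta/4$ of $a\pi/\pi(a)$. By (5), the latter is within $\sqrt\theta/4$ of $\pi$. **End of proof.**

**Proof of Theorem 1(i).** Let $\nu_1=\pi_0$. For $s=1,\dots,m$, compute and store $x_s=\mathrm{Filter}(\nu_s,P_s)$. Define $\nu_{s+1}$ as the output law of $\mathrm{Filter}(\delta_{x_s},P_s)$, which can be sampled repeatedly from the stored state. Return $x_m$.

Write $\mathcal C_s$ for the set $\mathcal C$ of $P_s$. The overlap condition implies $d_{TV}(\pi_{s-1},\pi_s)\le\sqrt3/2$. If $x_s\in\mathcal C_s$, Lemma 3 shows that sampling $\nu_{s+1}$ takes $O(1)$ rounds on average, and that $d_{TV}(\nu_{s+1},\pi_{s+1})\le9/10$. The lemma thus applies at the next stage.

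The probability that some $x_s$ lies outside $\mathcal C_s$ is at most $\sqrt\theta/4$. The expected cost up to the first such failure is $O(mT\log(2m))$. Abort when the cost exceeds $4/\sqrt\theta$ times this bound. The total error is at most $\sqrt\theta/4+\sqrt\theta/4+\sqrt\theta/2$. **End of proof.**

**Proof of Corollary 1.** Stationarity gives $J(x,y)\le\pi(y)$, so $J(x,y)/J(y,x)\le1/p_*$ on every edge. For positive $a\ne b$ and $F=|\ln(a/b)|$,
$$\frac{(a-b)\ln(a/b)}{(\sqrt a-\sqrt b)^2}=F\coth(F/4)\le4+F .$$
Summing over edges gives $\sigma\le(4+\ln(1/p_*))\eta\le3\Delta$. **End of proof.**

### d. Short schedules

**Proof of Proposition 3.** Let $T=\lceil2\ln(3/\theta)/\Delta\rceil$. At each stage, $\lambda_1^T\ge1/2$ and $(\lambda_2/\lambda_1)^T\le\theta/3$. Define $\psi_0=|\pi_0\rangle$ and $\psi_s=(D_s)^T\psi_{s-1}$.

If $\langle\mu_s|\psi_{s-1}\rangle\ge\|\psi_{s-1}\|/3$, then $\|\psi_s\|\ge\|\psi_{s-1}\|/6$, and $\psi_s$ makes an angle of at most $\theta$ with $|\mu_s\rangle$. Since $\langle\mu_{s-1}|\mu_s\rangle\ge2/5$, this holds for all $s$ by induction. Thus $Z=\|\psi_m\|^2\ge36^{-m}$, and the distribution $\psi_m^2/Z$ is within $\theta+\sqrt\theta$ of $\pi_m$.

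As in tempered transitions [17], run the schedule forward and then backward. Start from $\pi_0$ and take $T$ steps of each of $P_1,\dots,P_m,P_m,\dots,P_1$. Let $Y$ be the square root of the ratio of the probability of the reversed path to that of the observed path. Then
$$\mathbb EY^2\le1,\qquad\mathbb E\big[Y\,\mathbf 1\{\text{midpoint}=y\}\big]=\psi_m(y)^2 .$$
Accept the midpoint with probability $\min(1,Y/H)$, where $H=36^m/\theta$. Since $\mathbb E(Y-H)_+\le1/H\le\theta Z$, the accepted law is within $\theta$ of $\psi_m^2/Z$. The acceptance probability is at least $(1-\theta)Z/H$, so $2^{O(m)}$ attempts suffice except with probability $\theta$. **End of proof.**

### e. The maze

We turn to the lower bound, with new notation. Fix a rational $b\in(1,2]$, and put $p=b/(1+b)$ and $q=1/(1+b)$. We will take $b$ close to $1$, then an integer $K$ large, and finally $m$ large and even. Set
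$$R=K^2m,\qquad L=2Rm+1,\qquad k_0=(m+1)L+1,\qquad k=k_0+K .$$

Consider words over $\{1,\dots,R\}$. The letters $1,\dots,m$ are *marked* and the others are *blank*. A word $a_1\cdots a_j$ is *blocked* if $a_{j-iL}=i$ for some marked $i$ with $iL<j$. The infinite maze is the tree of words with no blocked proper prefix. The finite maze $\mathcal M$ consists of its words of length at most $k$. The *leaves* of $\mathcal M$ are its blocked words and its words of length $k$.

To *scramble* the maze, rename the children of each non-root node by an independent uniform permutation. A *prober* grows a subtree from the root. Each probe adds one named child of an unblocked node and reveals whether that child is blocked. The next lemma adapts the doubling argument of [7, 8].

**Lemma 4.** *A prober making fewer than $2^m$ probes reaches depth $k_0$ with probability at most $2^{-m}$.*

**Proof.** The height of a node is the length of its longest descending path in the probed tree. A node whose last letter is the marked letter $i$ never has height greater than $iL$.

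Fix $i\le m$. The *trial* at a non-root node $u$ occurs when a child of $u$ first attains height $iL$. It *selects* that child, and *succeeds* if the child's last letter is not $i$.

Condition on the prober's coins, on all other permutations, and on the positions of the letters $1,\dots,i-1$ among the children of $u$. These data determine the run up to the choice of the probe that causes the trial. The selected child cannot carry a letter smaller than $i$, so it carries $i$ with conditional probability at least $1/R$.

Start from any probed non-root node, and follow the selected child, then its selected child, and so on. These trials occur in chronological order. The above conditioning at a node $u$ determines whether the sequence reaches $u$ with all earlier trials successful. Hence the first $L-1$ trials all occur and succeed with probability at most $(1-1/R)^{L-1}\le e^{-2m}$. Take a union bound over $i$ and over the index of the probe that created the starting node. No such successful sequence exists, except with probability $m2^me^{-2m}\le2^{-m}$.

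On this event, a non-root node $u$ of height at least $(i+1)L$ has two incomparable descendants of height at least $iL$. Otherwise the nodes of height at least $iL$ in its subtree would form a path $u=u_0,u_1,\dots$, with $u_1,\dots,u_{L-1}$ of height greater than $iL$. The trials at $u_0,\dots,u_{L-2}$ would then all succeed.

By induction on $i$, a non-root node of height at least $(m+1)L$ has at least $2^m$ probed nodes in its subtree. This is impossible. **End of proof.**

We now define two kernels on either maze. The *pop* kernel $U$ deletes the last letter and fixes the empty word $\varnothing$. The *push* kernel $V$ has zero rows at leaves. At any other nonempty word, it appends a uniform letter. At the root,
$$V(\varnothing,\varnothing)=\frac1b,\qquad V(\varnothing,a)=\begin{cases}1/R,&a\text{ marked},\\ (1-b^{-1}-K^{-2})/(R-m),&a\text{ blank}.\end{cases}$$
Define weights by $\omega(\varnothing)=1$ and $\omega(wa)=b\,\omega(w)V(w,wa)$. Then for $j=1$, and hence for all $j\ge1$,
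$$\omega(w)U^j(w,w')=b^j\omega(w')V^j(w',w).\tag{6}$$

Let $S_0=pV+qU$. Obtain $S_1$ from $S_0$ by turning each transition between $\varnothing$ and a blank one-letter word, in either direction, into a self-transition. By (6), both kernels are self-adjoint in $\ell^2(\omega)$. Their row sums are $q$ at leaves and $1$ elsewhere.

The *reduction* of a word deletes its leading blank letters. The definitions give the following property.

**(R)** *In the infinite maze, whether $w$ is blocked depends only on its reduction. So do the images under reduction of the measures $U^K(w,\cdot)$, $V^K(w,\cdot)$ and $S_c(w,\cdot)$. The last image is the same for $c=0$ and $c=1$.*

### f. The hard schedules

*Vertices.* Let $\Gamma$ be the reversible kernel on $\{0,1\}$ with $\Gamma(1,0)=1/K$ and $\Gamma(0,1)=2^{-m}/K$. It satisfies
$$\Gamma^t(c,1)\le(1-1/K)^t+2^{-m}.\tag{7}$$
Let $\mathsf P$ be the law of a stationary trajectory $\mathbf c=(c_1,\dots,c_m)$ of $\Gamma$.

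The set $\mathcal V$ contains $N\omega(w)\mathsf P(\mathbf c)$ vertices with word $w\in\mathcal M$ and *colours* $\mathbf c$. Choose $N$, with $\log N=O(m^3\log m)$, so that all these numbers are even integers of size at least $2^m|\mathcal M|$.

At stage $s$, the *cell* $(w,c)$ is the set of vertices with word $w$ and $c_s=c$. The *core* $A_s$ is the cell $(\varnothing,1)$. Label the vertices uniformly at random, subject to $A_1$ receiving the first $|A_1|$ labels. The state space is $\mathbb S=\mathcal V\times\mathbb Z_3$, and $\pi_0$ is uniform on $A_1\times\mathbb Z_3$.

*Edges.* Choose an integer $d=m^{O(1)}$ such that $dS_0$, $dS_1$ and $db^KV^K$ have integer entries. Independently for each stage and colour $c$, draw three sets of edges. Loops and multiple edges are allowed.

- *Mixing edges.* In each cell, take the 4-regular graph generated by two uniform permutations.
- *Maze edges.* Each vertex of $(w,c)$ has $dS_c(w,w')$ half-edges towards $(w',c)$.
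- *Reset edges*, which are directed. Each vertex of $(w,c)$ has $dU^K(w,w')$ outgoing half-edges towards $(w',c)$. Each vertex of $(w',c)$ has $db^KV^K(w',w)$ incoming half-edges from $(w,c)$.

Corresponding half-edges are matched uniformly at random. Their numbers agree by (6).

By Friedman's theorem [18], the graph generated by two uniform permutations of $N'$ points has second adjacency eigenvalue at most $7/2$ with probability $1-O(1/N')$. This holds in all cells with probability $1-O(m2^{-m})$. Our family consists of the outcomes where it does.

*Transitions.* Put $v=(p-q)/8$ and $\rho=bv/K$. From a state $(x,z)$, the chain $P_s$ moves $x$:

- along each mixing half-edge with probability $1/32$;
- along each maze half-edge with probability $1/(8d)$;
- forward along each outgoing reset with probability $\rho/d$;
- backward along each incoming reset with probability $1/(K^2db^K)$.

Alternatively, it changes $z$ to $z+1$ or $z-1$, with probability $1/16$ each. If the word of $x$ is a leaf, these two probabilities are instead $63/512$ and $1/512$.

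The resulting chain on the cells of either colour is irreducible and does not depend on the random choices. We join the two colours by one *bridge*. Choose $x_1$ uniformly in $A_s$. Choose $x_0$ uniformly in a colour-0 cell whose stationary mass per vertex is maximal. Add the move $x_0\to x_1$ with probability $K^{-2}$, and its reverse with probability $K^{-2}|\mathcal V|^{-2}$.

All remaining probability is assigned to holding. For large $K$ the chain is lazy and irreducible. Every move has a reverse, so its flat discriminant is primitive.

**Lemma 5.** *Let $\Delta_0=(\sqrt p-\sqrt q)^2/8$, and let $u_s$ be the uniform distribution on $A_s\times\mathbb Z_3$. With constants depending only on $b$,*
$$\langle u_s|\pi_s\rangle^2=1-O(1/K),\qquad\eta(P_s)=O(1/K),$$
$$1-\lambda_2(D_s)\ge\Delta_0-O(K^{-1/2}),\qquad\sigma(P_s)\le bv\ln b+O(K^{-1}\ln K).$$

**Proof.** *Stationary distribution.* The vertex coordinate is itself a Markov chain, and $z$ is uniform and independent of it at stationarity. Without the bridge, distributions that are uniform on cells remain so. Each colour therefore has a stationary distribution that is uniform on cells.

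With the bridge, $\pi_s$ is the mixture of these two distributions that balances the flow across it. Thus $\pi_s(x_0)\le|\mathcal V|^{-2}$. By the choice of $x_0$, colour 0 has total mass at most $1/|\mathcal V|$.

For colour 1 we use a Lyapunov function. Let $C=b/(b-1)$ and $\phi(j)=K+j+Cb^{-j}$, so that $\phi(j+1)-\phi(j)=1-b^{-j}$. Set $\Phi(\varnothing)=0$ and $\Phi(w)=\phi(|w|)$ otherwise. At a word of length $j\ge1$, maze moves contribute a drift of at most
$$\tfrac18\big[p(1-b^{-j})-q(1-b^{1-j})\big]=v .$$
A forward reset has probability $\rho$ and lowers $\Phi$ by at least $K-C$. A backward reset has probability at most $K^{-2}$ and raises $\Phi$ by at most $K$. The total drift is at most $-(b-1)v+O(1/K)$.

From $\varnothing$, the word changes with probability at most $2K^{-2}$, and $\Phi$ becomes at most $2K+C$. The drift there is $O(1/K)$. The stationary mean drift is zero, so nonempty words have mass $O(1/K)$. This proves the first estimate.

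*Spectrum.* Replace resets and the bridge by holding, and call the resulting quadratic form $\mathcal E^0$. This removes mass $O(1/K)$ from each row. By (2) and $|\sqrt{a+a'}-\sqrt a|\le\sqrt{a'}$,
$$\big|\sqrt{\mathcal E(\psi)}-\sqrt{\mathcal E^0(\psi)}\big|=O(K^{-1/2})\|\psi\|.\tag{8}$$

The operator of $\mathcal E^0$ is $\frac18(\mathcal L_{\rm mix}+\mathcal L_{\rm maze}+\mathcal H)$, a sum of positive semidefinite terms. The first two are graph Laplacians, divided by $4$ and by $d$ respectively. The third acts on $z$. Away from leaves its eigenvalues are $0,\frac32,\frac32$. At leaves they are all at least $1-\sqrt{63}/32>3/4>p$.

The space of functions that are constant on each set $\text{cell}\times\mathbb Z_3$ is invariant. On its orthogonal complement, $\mathcal L_{\rm mix}+\mathcal H\ge1/8$, so the operator is at least $1/64\ge\Delta_0$. On the space itself, the operator is at least $(1-S_c)/8$ in colour $c$, because $\mathcal H$ compensates for the missing pushes at leaves.

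Take $g(w)=b^{-|w|/2}$. Since $pb^{-1/2}+qb^{1/2}=2\sqrt{pq}$, we have $S_0g\le2\sqrt{pq}\,g$ at nonempty words. At the root,
$$S_0g(\varnothing)=2q+(p-q)\sqrt{q/p}\le2\sqrt{pq}.$$
The restriction of $S_1$ to nonempty words satisfies the same inequality, since the ratio at a blank one-letter word is $q+\sqrt{pq}$. Both of these nonnegative matrices therefore have spectral radius at most $2\sqrt{pq}=1-8\Delta_0$.

It follows that $\mathcal E^0(\psi)\ge\Delta_0\|\psi\|^2$ for all $\psi$ orthogonal to $|u_s\rangle$. The min-max principle and (8) give the bound on $\lambda_2$. Moreover, $\mathcal E^0(|u_s\rangle)=p/(8K^2)$, so
$$\sqrt\eta\le\sqrt{\mathcal E(|u_s\rangle)}+\big\||\pi_s\rangle-|u_s\rangle\big\|=O(K^{-1/2}).$$

*Entropy production.* By the log-sum inequality, counting parallel edges separately can only increase $\sigma$. The terms $\ln(\pi_s(x)/\pi_s(y))$ sum to zero by stationarity. It remains to average the logarithm of the ratio of forward to backward probabilities, edge by edge.

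Mixing and maze edges contribute zero. So does the bridge, which carries no net flow. Rotations of $z$ at leaves contribute $O(1/K)$. A forward reset has log-ratio $F=K\ln b+\ln(\rho K^2)>0$, and a backward reset has log-ratio $-F$. Resets thus contribute at most $\rho F=bv\ln b+O(K^{-1}\ln K)$. **End of proof.**

### g. The classical lower bound

**Proof of Theorem 1(ii).** *Parameters.* We have
$$\frac{bv\ln b}{\Delta_0}=\frac{b(\sqrt b+1)\ln b}{\sqrt b-1}\longrightarrow4\qquad(b\downarrow1).$$
Fix $b$ and then $\Delta<\Delta_0$ such that $bv\ln b<(4+\epsilon)\Delta$. Note that $\pi_0=u_1$ and $\langle u_s|u_{s+1}\rangle=1-1/K$. For a large fixed $K$, Lemma 5 gives all the stated properties of the schedules, together with $\pi_m(A_m\times\mathbb Z_3)\ge1-\theta$.

Set $\kappa=1/(4K)$. We show that an algorithm making $2^{\kappa m}$ queries to the random construction outputs a vertex of $A_m$ with probability $2^{-\Omega(m)}$. Conditioning on expansion changes this probability by at most a factor of two, so the theorem will follow.

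Count the output as one more query. Strengthen the oracle so that it reports whether the word of a vertex is a leaf, and lists its neighbours, in random order, for each stage and each kind of half-edge. These data determine its rows unless it is an end of a bridge. At most $M=m^{O(1)}2^{\kappa m}$ vertices are seen.

*An ideal experiment.* We compare the algorithm's view with the exploration of a random forest.

A query to an unseen label of $A_1$ starts a tree over the *infinite* maze. Its root has word $\varnothing$ and colours drawn from $\mathsf P$ given $c_1=1$. For each stage $s$ and each kind of half-edge, the words of a node's children form the multiset prescribed in section f, with the edge to its parent removed. They are listed in uniformly random order. Each such child inherits $c_s$ and draws its other colours from $\mathsf P$ given $c_s$, independently of the other children.

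A node is *late* if its path from the root uses an edge of a stage greater than $m/2$, and *early* otherwise. An early node with word $\varnothing$ and $c_1=1$ receives a uniform unused label of $A_1$. Every other node receives a uniform unused label outside $A_1$.

A query to an unseen label outside $A_1$ starts an *idle* tree. It follows the same rules over the finite maze, with all colours zero and with root word drawn proportionally to $\omega$. Idle trees are independent of the others, so we regard them as part of the algorithm's randomness.

Now expose the true matchings and labels one at a time. All cells have at least $2^m$ vertices. A newly exposed half-edge therefore leads to an unseen vertex whose colours have the stated law, up to error $O(M2^{-m})$. A bridge end is seen with probability $O(mM2^{-m})$. The same bound holds for seeing a nonzero colour in a tree started outside $A_1$.

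Except with probability $O(mM^22^{-m})$, the two experiments can thus be coupled until one of the following occurs in a non-idle tree:

1. a seen node has a word of length at least $k_0$;
2. a seen late node has $c_1=1$, or any seen node has $c_m=1$.

Indeed, before event 1 the truncation at $k=k_0+K$ is invisible. Before event 2 all labels are drawn from the correct ranges. If neither event occurs, the output is not in $A_m$. We bound both probabilities in the ideal experiment.

*Event 1.* Scrambling fixes the first level of the maze and preserves $U$, $V$, $S_0$ and $S_1$. A prober can therefore simulate the ideal experiment using scrambled words. To answer a query at a word $w$, it probes the descendants of $w$ within $K$ levels, which takes at most $2R^K=m^{O(1)}$ probes. By Lemma 4, event 1 has probability at most $2^{-m}$.

*Event 2.* By (R), the reduced words of a node's children form a uniformly ordered multiset that does not depend on colours or on leading blanks. The forest can thus be generated in three passes. First generate the reduced words, which fix its shape. Next generate the colours, whose rule does not involve words. Finally generate the full words. In this last pass, the words of early nodes depend on colours only through $c_1,\dots,c_{m/2}$ at early nodes.

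Condition on the algorithm's randomness, the randomness of the labels, all reduced words, and the words and colours $c_1,\dots,c_{m/2}$ of all early nodes. These data determine the whole run, including the set of seen nodes. The remaining colours still follow their original rule.

For an early node $y$, the colour $c_m(y)$ has law $\Gamma^{m/2}(c_{m/2}(y),\cdot)$. For a late node $y$, let $y_0$ be its last early ancestor, and let $s_1,\dots,s_j$ be the stages of the edges from $y_0$ to $y$. Since $\Gamma$ is reversible, $c_s(y)$ has law $\Gamma^t(c_{m/2}(y_0),\cdot)$, where
$$t=|m/2-s_1|+|s_1-s_2|+\dots+|s_j-s|\ge|s-m/2| .$$
Apply (7) with $s=1$ and $s=m$. A union bound shows that event 2 has probability at most
$$2M\big[(1-1/K)^{m/2-1}+2^{-m}\big]=2^{-\Omega(m)}.$$
**End of proof.**
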